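# A short variational proof of an approximation result for nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Döhler and Rüschendorf (2000) on $L^q$-approximation by finite nets. The approximating net minimizes the $q$-th power of the error minus a multiple of the sum of the squared weights. The minimal value bounds its error, and the second derivative test bounds its number of components. This replaces stratified sampling and the moment inequalities that go with it. The rates for neural nets, radial basis function nets, and wavelet nets follow.

**Keywords:** neural nets; radial basis functions; wavelet nets; covering numbers; concave penalty

## 1 Introduction

Convergence rates for net estimators depend on how well a mixture of basis functions can be approximated by a combination of $K$ of them. For bounded basis functions the $L^q$-error is $O(K^{-1/2})$. This follows from Maurey's sampling argument (see Pisier (1981) and Barron (1993)) or from greedy constructions (see Jones (1992) and Donahue, Gurvits, Darken, and Sontag (1997)). Makovoz (1996) showed that the rate improves when the basis has small covering numbers. Döhler and Rüschendorf (2000, Theorem 2.1) deduced a rate for general nets from his theorem and from a sup-norm bound of Yukich, Stinchcombe, and White (1995).

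The difficulty of their result lies in Makovoz's theorem. The simplest proof of it known to us is by stratified sampling (see also Klusowski and Barron (2018)). One partitions the basis into small cells, allots a sample size to each cell, and samples independently from the conditional distributions. For $q>2$ one then needs a moment inequality for sums of independent variables, usually obtained from symmetrization and Khintchine's inequality. An account of this last step is given in Siegel and Xu (2024, Section 2).

In this paper both the sampling scheme and the moment inequality are replaced by one minimization over a polytope. The tools are the second derivative test and Hölder's inequality, and the same computation serves for every real $q\ge2$. No earlier approximation theorem is used, nor any result on the type or smoothness of $L^q$.

Two ingredients come from other contexts. Moving mass between two fractional coordinates, along a line on which a potential is concave, is the basic step of pipage rounding (Ageev and Sviridenko (2004); see also Harvey and Olver (2014)). Pieper and Petrosyan (2022) observed that a concave penalty makes nearby neurons merge. They proved that local minimizers of least squares problems with such a penalty have finite support and satisfy an error bound. Here the penalty is scaled so that the support is bounded by a covering number, and this yields Makovoz's rate. We are not aware of an earlier proof of the rate along these lines.

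## 2 Approximation rates by penalized finite nets

Let $U\subset\mathbb R^d$ and $\Theta\subset\mathbb R^k$. Given maps $a_\vartheta:U\to\mathbb R^p$, $\vartheta\in\Theta$, and $\Psi:\mathbb R^p\to[0,1]$, the basis is

$$\mathcal F_0=\{\varphi_\vartheta;\ \vartheta\in\Theta\},\qquad \varphi_\vartheta=\Psi\circ a_\vartheta .$$

It is understood that $\Theta$ is measurable and that $\varphi_\vartheta(x)$ is measurable in each of $\vartheta$ and $x$ separately. A *continuous net* is a function

$$f(x)=\int_\Theta\varphi_\vartheta(x)\,d\nu(\vartheta), \tag{1}$$

where $\nu$ is a signed measure of finite total variation $|\nu|$. The *finite nets with $K$ components* form the class

$$\mathcal Z_K(\mathcal F_0)=\Big\{\sum_{i=1}^K\beta_if_i;\ f_i\in\mathcal F_0,\ \beta_i\in\mathbb R\Big\}.$$

Fix a probability measure $\mu$ on $U$ and write $\|\cdot\|_q$ for the norm of $L^q(\mu)$. Let $N(\delta,\mathcal F)$ be the least number of $L^2(\mu)$-balls of radius $\delta$ that cover $\mathcal F$, and put $\bar q=\max(q,2)$.

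**Theorem 2.1** *Suppose that*

1. *$N(\delta,\mathcal F_0)=O(\delta^{-2(D-1)})$ as $\delta\to0$, for some $D>1$;*
2. *the functions $\vartheta\mapsto\varphi_\vartheta(x)$, $x\in U$, form a $P$-Donsker class for every probability measure $P$ on $\Theta$.*

*Let $1\le q<\infty$. For every $f$ of the form (1) and every $K\in\mathbb N$ there is a net $g_K=\sum_{i=1}^K\beta_if_i\in\mathcal Z_K(\mathcal F_0)$ with $\sum_{i=1}^K|\beta_i|\le|\nu|$ and*

$$\|f-g_K\|_q\le C\,|\nu|\,K^{-\frac12\left(1+\frac{2}{\bar q(D-1)}\right)}, \tag{2}$$

*where $C$ does not depend on $\nu$ or $K$.*

Döhler and Rüschendorf state this with the coefficient bound $2|\nu|$, and with the least even integer $q^*\ge q$ in place of $\bar q$. Since $\bar q\le q^*$, their theorem is included.

**Proof:** We may assume $|\nu|=1$ by scaling, and $q\ge2$ because $\|\cdot\|_q\le\|\cdot\|_2$ for $q<2$. Fix $m\in\mathbb N$ and $\delta>0$. We shall find a convex combination $g$ of at most $m+2N(\delta,\mathcal F_0)$ elements of $\mathcal H=\mathcal F_0\cup(-\mathcal F_0)$ such that

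$$\|f-g\|_q\le r:=\frac{q\,(2\delta)^{2/q}}{\sqrt m}. \tag{3}$$

*A starting net, of any size.* Over a Donsker class, empirical means converge uniformly in outer probability, since the deviations multiplied by the square root of the sample size converge weakly. So for each probability measure $P$, the function $\int\varphi_\vartheta\,dP(\vartheta)$ is a uniform limit of averages of elements of $\mathcal F_0$. Writing $\nu=\alpha P_1-(1-\alpha)P_2$ with $0\le\alpha\le1$, we see that $f$ is a uniform limit of convex combinations of elements of $\mathcal H$. Choose such a combination with

$$\Big\|f-\sum_{i=1}^nv_ih_i\Big\|_q\le\frac r2,\qquad h_i\in\mathcal H. \tag{4}$$

The $h_i$ need not be distinct, so after cutting each term into $m$ equal parts we may assume $v_i\le1/m$ for all $i$.

*The minimization.* On the compact set $W=\{w\in[0,1/m]^n;\ \sum_iw_i=1\}$, which contains $v$, define

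$$g_w=\sum_{i=1}^nw_ih_i,\qquad J(w)=2\,\|f-g_w\|_q^q-m\,r^q\sum_{i=1}^nw_i^2 .$$

Let $w$ minimize $J$ on $W$ and put $g=g_w$. Since $m\sum_iw_i^2\le1$, and $J(v)\le r^q$ by (4),

$$2\,\|f-g\|_q^q\le J(w)+r^q\le J(v)+r^q\le2r^q .$$

This is (3).

*The number of components.* At most $m$ weights equal $1/m$. Call an index $i$ *free* if $0<w_i<1/m$. If $i\ne j$ are free, then replacing $(w_i,w_j)$ by $(w_i+t,w_j-t)$ keeps $w$ in $W$ for small $|t|$. Along this line $J$ is twice differentiable, because $s\mapsto|s|^q$ is $C^2$ and all functions involved are bounded. The second derivative at $t=0$ is nonnegative. Together with Hölder's inequality and (3), this gives

$$4m\,r^q\le2q(q-1)\int|f-g|^{q-2}(h_i-h_j)^2\,d\mu\le2q^2\,r^{q-2}\,\|h_i-h_j\|_q^2 ,$$

where $|f-g|^0=1$. Hence $\|h_i-h_j\|_q>r\sqrt m/q=(2\delta)^{2/q}$.

If $h_i$ and $h_j$ both lie in $\mathcal F_0$, or both in $-\mathcal F_0$, then $|h_i-h_j|\le1$ and so

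$$\|h_i-h_j\|_2^2\ge\|h_i-h_j\|_q^q>(2\delta)^2 .$$

No ball of radius $\delta$ contains both. Thus each of $\mathcal F_0$ and $-\mathcal F_0$ accounts for at most $N(\delta,\mathcal F_0)$ free indices, and $g$ has at most $m+2N(\delta,\mathcal F_0)$ nonzero weights.

*The rate.* Take $m=\lfloor K/3\rfloor$. By condition 1 there is a constant $A$ such that $\delta=A\,m^{-1/(2(D-1))}$ satisfies $N(\delta,\mathcal F_0)\le m$ for all large $K$. Then $g$ has at most $3m\le K$ components, and (3) gives (2). For the finitely many remaining $K$ take $g_K=0$ and use $\|f\|_q\le1$. □

**Remark 2.2**

a) Condition 2 and the representation (1) enter only through (4). For $q\ge2$ we have $\|u\|_q^q\le2^{q-2}\|u\|_2^2$ whenever $|u|\le2$. So (4), and hence (3), holds for every $f$ in the $L^2(\mu)$-closure $V$ of the convex hull of $\mathcal H$. With $\varepsilon_m=\inf\{\delta>0;\ N(\delta,\mathcal F_0)\le m\}$, the $L^q$-distance from $f\in V$ to the convex combinations of $3m$ elements of $\mathcal H$ is therefore at most

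$$q\,(2\varepsilon_m)^{2/q}\,m^{-1/2}.$$

Up to the constant factor in the number of components, this contains the estimate that Döhler and Rüschendorf quote from Makovoz (1996, Theorem 2).

b) Condition 2 can be dropped if $(\vartheta,x)\mapsto\varphi_\vartheta(x)$ is jointly measurable. Let $|\nu|=1$, let $f_0$ be the point of $V$ nearest to $f$ in $L^2(\mu)$, and put $u=f-f_0$. Then $\langle u,h\rangle\le\langle u,f_0\rangle$ for all $h\in\mathcal H$. By Fubini's theorem,

$$\langle u,f\rangle=\int\langle u,\varphi_\vartheta\rangle\,d\nu(\vartheta)\le\langle u,f_0\rangle .$$

Thus $\|u\|_2^2\le0$, so $f\in V$ and a) applies. In this case the proof involves no random choice at all.

c) The sharper coefficient bound and exponent in Theorem 2.1 can also be obtained by stratified sampling. The contribution of this paper is the argument.

## 3 Examples

We apply Theorem 2.1 to the three types of continuous nets treated by Döhler and Rüschendorf, essentially following their covering estimates. The basis functions are jointly measurable in each case, so by Remark 2.2 b) only condition 1 has to be checked.

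We use a standard fact on VC-classes (van der Vaart and Wellner (1996, Theorem 2.6.7 and Lemmas 2.6.15, 2.6.18)). If $\mathcal G$ is contained in an $\ell$-dimensional vector space of measurable functions on $U$, and $T:\mathbb R\to\mathbb R$ is bounded and monotone, then

$$N(\delta,T\circ\mathcal G)=O\big(\delta^{-2(\ell+1)}\big). \tag{5}$$

The centres of the balls may be taken in $T\circ\mathcal G$. Below, $\vartheta=(\gamma,b)\in\mathbb R^d\times\mathbb R$, the function $f$ is given by (1), and $1\le q<\infty$. The nets $g_K\in\mathcal Z_K(\mathcal F_0)$ all satisfy $\sum_i|\beta_i|\le|\nu|$.

### 3.1 Neural nets

Let $\varphi_\vartheta(x)=\Psi(\gamma\cdot x+b)$, where $\Psi:\mathbb R\to[0,1]$ has bounded variation.

**Corollary 3.1** *There are neural nets $g_K$ with $\|f-g_K\|_q=O\big(K^{-\frac12-\frac1{\bar q(d+2)}}\big)$.*

**Proof:** Let $T(s)$ be the variation of $\Psi$ on $(-\infty,s]$ and let $\mathcal G$ be the space of affine functions. Since $|\Psi(s)-\Psi(t)|\le|T(s)-T(t)|$, a $\delta$-cover of $T\circ\mathcal G$ with centres in that class gives a $\delta$-cover of $\mathcal F_0$ of the same size. By (5) with $\ell=d+1$, condition 1 holds with $D=d+3$. □

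### 3.2 Radial basis function nets

Let $\varphi_\vartheta(x)=\varrho(\|b(x-\gamma)\|)$, where $\varrho:[0,\infty)\to[0,1]$ is monotone and $\|\cdot\|$ is the Euclidean norm.

**Corollary 3.2** *There are radial basis function nets $g_K$ with $\|f-g_K\|_q=O\big(K^{-\frac12-\frac1{\bar q(d+3)}}\big)$.*

**Proof:** The functions $b^2\|x-\gamma\|^2$ lie in the span of $1,x_1,\dots,x_d,\|x\|^2$. Apply (5) with $\ell=d+2$ and $T(s)=\varrho(\sqrt{\max(s,0)})$ to get $D=d+4$. □

### 3.3 Wavelet nets

Let $\varphi_\vartheta(x)=\Psi(b(x-\gamma))$, where $\Psi:\mathbb R^d\to[0,1]$ has compact support and Lipschitz constant $L$.

**Corollary 3.3** *There are wavelet nets $g_K$ with $\|f-g_K\|_q=O\big(K^{-\frac12-\frac1{3\bar qd}}\big)$.*

**Proof:** Choose $M$ with $\operatorname{supp}\Psi\subset(-M,M)^d$ and put $T(s)=\max(-M,\min(s,M))$. Then $\Psi(y)=\Psi(T(y_1),\dots,T(y_d))$. For each $i$, (5) with $\ell=2$ covers the functions $x\mapsto T(b(x_i-\gamma_i))$ by $O(\delta^{-6})$ balls of radius $\delta$. Applying $\Psi$ to all $d$-tuples of centres covers $\mathcal F_0$ by $O(\delta^{-6d})$ balls of radius $L\sqrt d\,\delta$. So condition 1 holds with $D=3d+1$. □
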